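# Runtime versus evidence in significant pattern mining with categorical covariates: matching upper and conditional lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The FACS algorithm finds the combinations of binary features that are significantly associated with a label given a categorical covariate. Each of its steps is cheap, but their number can be exponential. We ask how much of its statistical power any fast method can retain.

Consider $n$ samples and $p$ features, with each class forming at least a constant fraction of every category. Let $\delta=e^{-L}$ be a significance threshold allowed by Tarone's criterion. We show that for every $\rho\ge1$, all combinations with $p$-value at most $\delta^\rho$ can be found in time $(np)^{O(1+L/\rho)}/\delta$, for any number of categories. Under a quasi-polynomial planted clique hypothesis, this exponent is optimal up to a constant factor. On worst-case datasets with many categories, every substantially faster valid test has power arbitrarily close to its level or below it, whereas FACS has power one. Polynomial-time detection thus requires a log $p$-value of order $L^2$ instead of $L$. Under the randomized Satisfiability Hypothesis, a worst-case assumption, we obtain the same bounds up to factors $L^\varepsilon$.

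## 1 Introduction

A case/control study that examines every combination of $p$ binary features tests $2^p-1$ hypotheses. Tarone's criterion [2] makes this statistically feasible by counting only the *testable* combinations, those whose margins allow a small enough $p$-value. Without covariates, it also makes the search computationally feasible. The LAMP method [3] identifies the testable combinations with frequent itemsets, and these can be listed at polynomial cost each.

Most studies must also adjust for ancestry, study site or matching. Papaxanthos, Llinares-López, Bodenham and Borgwardt [1] introduced FACS for this purpose. It applies Tarone's criterion to the Cochran-Mantel-Haenszel (CMH) test. Their main obstacle is that an untestable combination can become testable when features are added. They overcome it with a safe pruning rule that costs $O(k\log k)$ per combination for $k$ categories.

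This leaves the total cost open. A better pruning rule might make the whole search polynomial. Failing that, one might accept a smaller threshold, such as $\delta^{10}$ in place of $\delta$, or switch to a different test.

*The purpose of this article is to determine how much can be gained from all such changes.*

We measure evidence by $\ln(1/p\text{-value})$. At threshold $\delta$, FACS needs evidence $L=\ln(1/\delta)$. When neither class is rare in any category, we show that evidence $\rho L$ can be detected with a runtime exponent of $O(1+L/\rho)$. In particular, the naive search that extends only testable combinations runs in time polynomial in $n$, $p$ and $1/\delta$, and detects evidence of order $L^2$. Under the planted clique hypothesis of Section 2.3, and with the number of categories unrestricted, no valid test improves this trade-off by more than a constant factor. The lower bound covers tests that use neither the CMH statistic nor Tarone's criterion.

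Section 2 sets up the problem and reviews earlier work. Section 3 presents the algorithms and the lower bounds. All proofs are in the Supplementary Material.

## 2 Problem statement and related work

Section 2.1 recalls testability for the CMH test. Section 2.2 defines the detection problem, and Section 2.3 states our assumptions.

### 2.1 Testable feature combinations

Each of $n$ samples has $p$ binary features, a binary label and one of $k$ categories, called *strata*. Stratum $j$ has $n_j$ samples, of which $n_{1,j}$ are cases and $n_{2,j}$ are controls. We assume throughout that
$$\min(n_{1,j},n_{2,j})\ge\gamma n_j\qquad\text{for all }j,$$
where $\gamma>0$ is a constant.

A sample *carries* a feature subset $\mathcal S$ if it has every feature in $\mathcal S$. Let $x_{\mathcal S,j}$ be the number of carriers in stratum $j$, and $a_{\mathcal S,j}$ the number of cases among them. In the form used in [1], the CMH $p$-value is
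$$p_{\mathcal S}=Q\left(\frac{\big(\sum_j (a_{\mathcal S,j}-x_{\mathcal S,j}n_{1,j}/n_j)\big)^2}{\sum_j n_{1,j}n_{2,j}\,x_{\mathcal S,j}(n_j-x_{\mathcal S,j})/n_j^3}\right),$$
where $Q(t)=\Pr(\chi_1^2\ge t)$ and $0/0=0$. Let $T(\mathcal S)$ be the largest value of the statistic allowed by the margins. The minimum attainable $p$-value is $\Psi(\mathcal S)=Q(T(\mathcal S))$.

Fix a target family-wise error rate (FWER) $\alpha\le1/2$. For $0<\delta\le\alpha$, write
$$L=\ln(1/\delta),\qquad \tau=Q^{-1}(\delta).$$
Since $Q(t)\le e^{-t/2}$ and $\ln Q(t)\sim-t/2$, we always have $\tau\le2L$, and $\tau\ge L$ for small $\delta$.

A subset is *testable* at level $\delta$ if $\Psi(\mathcal S)\le\delta$, that is, if $T(\mathcal S)\ge\tau$. We call $\delta$ *admissible* if at most $\alpha/\delta$ subsets are testable at level $\delta$. Tarone's threshold is at least as large as every admissible $\delta$. FACS therefore reports every $\mathcal S$ with $p_{\mathcal S}\le\delta$.

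### 2.2 Detecting a strongly associated combination

Our lower bounds concern a task that is easier than mining: deciding whether there is any association at all. Fix an integer $M\ge1$. The choice $M=1$ corresponds to matched pairs.

**Definition 1** *A $(\delta,\rho)$-instance consists of features, strata and a hidden subset $\mathcal S^*$ such that: (I) every stratum is to contain $M$ cases and $M$ controls; (II) $\delta$ is admissible; and (III) $\mathcal S^*$ has at least $2\rho L$ carriers, no two in the same stratum.*

*Under the null $P_0$, the labels are uniformly random subject to (I). The alternative $P_1$ is $P_0$ conditioned on all carriers of $\mathcal S^*$ being cases.*

A *test* is a randomized algorithm that sees the labelled dataset, $\delta$ and $\rho$. Its *advantage* is $P_1(\text{reject})-P_0(\text{reject})$. Any procedure that controls the FWER under $P_0$ gives a test of level $\alpha$, which rejects when something is reported. If its advantage is below $\eta$, its power is below $\alpha+\eta$.

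Statistically, these instances are easy. Under $P_1$, the statistic of $\mathcal S^*$ is at least its number of carriers. Hence $p_{\mathcal S^*}\le\delta^\rho$, and FACS reports $\mathcal S^*$ with probability one.

This does not depend on the accuracy of the $\chi^2$ approximation. Consider the test that rejects when some subset satisfying (III) is carried only by cases. All subsets satisfying (III) are testable, so this test has power one and exact size at most $(\alpha/\delta)4^{-L}\le\alpha$.

**Our goal:** *to determine the smallest runtime exponent with which any test has constant advantage on all $(\delta,\rho)$-instances.*

### 2.3 Earlier work and hardness assumptions

The pruning rule of FACS also appears in [4]. Other work treats confounders by exact logistic regression [5] or calibrates thresholds by resampling [6, 7]. We know of no published lower bound on the runtime needed to match the power of FACS. Reductions from planted clique to hypothesis testing go back to Berthet and Rigollet [8].

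The Exponential Time Hypothesis has been reported to be false (see [11, 14]), so we do not use it. Each of our lower bounds uses one of the following assumptions.

**Hypothesis 1** *There are constants $\zeta\in(0,1/2)$ and $\sigma>0$ such that no randomized algorithm with runtime $O(\nu^{\sigma\log_2\nu})$ distinguishes $G(\nu,1/2)$ from $G(\nu,1/2)$ with a planted clique of size $\lceil\nu^\zeta\rceil$, with both error probabilities at most $1/3$.*

This is the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm [9], with an explicit constant in place of their exponent $o(\log\nu)$.

**Hypothesis 2** *For every $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT with $s$ clauses in time $O(2^{s^{1-\varepsilon}})$.*

This is the randomized form of the Satisfiability Hypothesis of Stearns and Hunt [10, 11].

Our reductions pass through graphs with a large gap in clique size, for which much hardness is known [9, 12–15]. A gap alone does not suffice here, for two reasons. First, admissibility limits the *number* of large cliques, including those of a yes-instance. Second, a test has a guarantee only on labels that depend on the hidden subset, and a reduction cannot generate such labels. Section 3.3 resolves both difficulties.

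## 3 Our contribution: the trade-off between runtime and evidence

### 3.1 Overview and contributions

Section 3.2 lists all subsets with $\Psi(\mathcal S)\le\delta^\rho$ in time $(np)^{O(1+L/\rho)}/\delta$. This also implements the exact test of Section 2.2. Section 3.3 turns any test into a clique-finding algorithm, and Section 3.4 derives the lower bounds.

### 3.2 Seeded search

We first compare $T(\mathcal S)$ with a combinatorial quantity. Let
$$r_j(\mathcal S)=\min(x_{\mathcal S,j},\,n_j-x_{\mathcal S,j},\,n_{1,j},\,n_{2,j}),\qquad R(\mathcal S)=\sum_j r_j(\mathcal S).$$

**Proposition 1** *Every feature subset satisfies $R(\mathcal S)\le T(\mathcal S)\le4R(\mathcal S)/\gamma$.*

For an integer $\ell\ge1$, define a family $\mathcal F_\ell(\delta)$ as follows. Start with the testable subsets of at most $\ell$ features. Then repeatedly add one feature to a member, and keep the result if it is testable.

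This search ignores non-monotonicity, so it can miss testable subsets. However, a subset far above the threshold has many testable subsets of its own. Admissibility forces it to have few features, and a small group of these is then already testable.

**Lemma 1** *Let $\delta$ be admissible, and let $R(\mathcal S)\ge t\tau$ for an integer $t\ge2$. Then $|\mathcal S|\le\log_2(1/\delta)$, and $\mathcal S\in\mathcal F_\ell(\delta)$ whenever $\ell\ge\log_2(1/\delta)/t$.*

---
**Algorithm 1** `seeded_search`

**Input:** dataset, target FWER $\alpha$, seed size $\ell$

1. Set $\hat\delta=\alpha$.
2. Generate $\mathcal F_\ell(\hat\delta)$. As soon as it has more than $\alpha/\hat\delta$ members, halve $\hat\delta$ and restart this step.
3. Return $\{\mathcal S\in\mathcal F_\ell(\hat\delta): p_{\mathcal S}\le\hat\delta\}$.

---

The final family depends on the labels only through the class sizes in each stratum, and Line 3 applies a Bonferroni correction to it. Algorithm 1 therefore controls the FWER in the same sense as FACS, namely up to the accuracy of the $\chi^2$ approximation.

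**Theorem 1** *Let $\delta$ be admissible, $\rho\ge8/\gamma$ and $\ell\ge12L/(\gamma\rho)$. Then $\mathcal F_\ell(\delta)$ contains every $\mathcal S$ with $\Psi(\mathcal S)\le\delta^\rho$, and it can be generated in time $(p^\ell+1/\delta)\,\mathrm{poly}(n,p)$.*

*If moreover $\delta=\alpha/2^i$, then Algorithm 1 stops after at most $i+1$ rounds of at most this cost, and reports every $\mathcal S$ with $p_{\mathcal S}\le\delta^\rho$.*

With $\ell=1$, the runtime is polynomial in $n$, $p$ and $1/\delta$, and evidence $12L^2/\gamma$ suffices. For $\rho<8/\gamma$ we use a second search, whose seeds are sets of samples.

**Theorem 2** *For admissible $\delta$, all testable subsets can be listed in time $O_\gamma(n^{2L}+1/\delta)\,\mathrm{poly}(n,p)$.*

Together, the two theorems give time $(np)^{O(1+L/\rho)}/\delta$ for all $\rho\ge1$.

FACS obeys no such bound. Take $k$ matched pairs and $k$ features, where feature $j$ is 0 on pair $j$ and 1 elsewhere. No subset is testable, so $\delta=\alpha$ is admissible. FACS prunes only when $x_{\mathcal S,j}\le\min(n_{1,j},n_{2,j})$ for every $j$, which here holds only for the full feature set. It therefore visits all $2^k$ subsets, whereas the bound of Theorem 2 is polynomial in $k$.

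### 3.3 From tests to cliques

**Definition 2** *A graph is $(\kappa,E)$-rigid if it has a clique $K^*$ of $E$ vertices that contains every clique of $\kappa$ vertices.*

In this subsection, $L$ is sufficiently large in terms of $\alpha$, and $1\le\rho\le L/12$. Put
$$w=\lceil2\rho\rceil,\qquad \kappa=\lfloor L/(6\rho)\rfloor,\qquad E=\lceil L\rceil+\kappa. \tag{1}$$

From a graph we build a dataset with one feature per vertex and $w$ strata of size $2M$ per vertex. Consider a stratum of vertex $v$. Every sample in it has the features of the neighbours of $v$. Its first sample also has feature $v$. All other entries are 0.

**Lemma 2** *If the graph is $(\kappa,E')$-rigid with $L\le E'\le E$, then the dataset is a $(\delta,\rho)$-instance with $\mathcal S^*=K^*$. The carriers of $\mathcal S^*$ are the first samples in the strata of the vertices of $K^*$.*

We cannot sample from $P_1$ without knowing $K^*$. However, a test that reacts to $P_1$ must be sensitive to the label of some carrier, and this sensitivity can be measured under $P_0$. We measure it with noisy influences, a standard decoding tool in the analysis of Boolean functions [16].

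**Lemma 3** *Suppose a test has advantage at least $\eta$ on an instance where $\mathcal S^*$ has at most $h$ carriers, each the first sample of its stratum. Let $\xi=\eta^28^{-h}$. With $O(k\xi^{-2}\log(k/\pi))$ runs of the test, one can compute a list of at most $4/\xi$ strata that includes the stratum of a carrier with probability at least $1-\pi$.*

**Proposition 2** *Fix $\eta>0$, and suppose a test has advantage at least $\eta$ on all $(\delta,\rho)$-instances. Then a $\kappa$-clique of any $(\kappa,E)$-rigid graph with $N$ vertices can be found with probability at least $1/2$. This takes $2^{O(L^2)}N^2$ runs of the test, on datasets with $np=O(LN^2)$.*

### 3.4 Lower bounds for every test

It remains to construct rigid graphs in which cliques are hard to find. Under Hypothesis 1 we use the randomized graph product, as in [9]. We sample so sparsely that the planted clique leaves only a constant number of vertices, and show that the result is rigid with constant probability.

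**Theorem 3** *Assume Hypothesis 1. There is $\beta>0$ such that the following holds for all $\alpha\le1/2$, $M\ge1$ and $\eta>0$, all sufficiently small $\delta$, and all $1\le\rho\le\beta L$. No test with runtime $O\big((np)^{\beta L/\rho}\big)$ has advantage at least $\eta$ on all $(\delta,\rho)$-instances. This holds even if the hidden constant depends arbitrarily on $\delta$.*

The optimal exponent is therefore $\Theta(L/\rho)$ throughout this range. For fixed $c\ge1$ and small $\delta$, every test with runtime $f(\delta)(np)^c$ fails on some instance with evidence at least $\beta L^2/c$.

For a worst-case assumption, we need a reduction that creates a gap while keeping the solution unique.

**Lemma 4** *Let $E\ge\kappa\ge4$. Take a formula with $\nu\ge\kappa^5$ variables, at most three literals per clause and at most three clauses per variable. In time $E^{O(\nu/\kappa)}\mathrm{poly}(\nu)$ one can build a graph that has no $\kappa$-clique if the formula is unsatisfiable, and is $(\kappa,E)$-rigid if it has exactly one satisfying assignment.*

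The vertices are the possible views of $E$ parties who jointly check an assignment, and edges join consistent views. This idea comes from [19, 20]. The protocol combines bivariate cross-checks [17] with packed sharing [18]. It uses no randomness, which lets us show that any $\kappa$ consistent views are *all* honest.

**Theorem 4** *Assume Hypothesis 2. Fix $\alpha\le1/2$, $M\ge1$, $\eta>0$, a rational $\theta\in[0,1)$ and $0<\varepsilon\le1-\theta$. No test with runtime $O\big((np/\delta)^{L^{1-\theta-\varepsilon}}\big)$ has advantage at least $\eta$ on all $(\delta,L^\theta)$-instances for all sufficiently large integers $L$.*

*In particular, for every $\varepsilon>0$, evidence $L^{2-\varepsilon}$ does not suffice for tests with runtime $\mathrm{poly}(n,p,1/\delta)$.*

## 4 Conclusions

For class fractions bounded away from zero, we have shown that (i) evidence $\rho L$ can be detected with runtime exponent $O(1+L/\rho)$, (ii) under Hypothesis 1 no test improves this exponent by more than a constant factor, and (iii) under Hypothesis 2 none improves it by a factor $L^\varepsilon$. Under either hypothesis, no better pruning rule can make FACS polynomial in $n$, $p$ and $1/\delta$.

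The lower bounds concern worst-case feature matrices with many small strata and with $p$ much larger than $1/\delta$. They are consistent with the good performance reported in [1] for a few large strata. It remains open whether the constant-factor tightness of Theorem 3 follows from a standard worst-case assumption.

---

# Supplementary Material

## 1 Proofs of the upper bounds

As in [1], comparing a statistic with the threshold counts as an elementary operation.

**Proof of Proposition 1.** We omit $\mathcal S$ from the notation. The count $a_j$ ranges over $[\max(0,x_j-n_{2,j}),\min(x_j,n_{1,j})]$, an interval of length $r_j$. Let $u_j^-$ and $u_j^+$ be the distances from the mean $x_jn_{1,j}/n_j$ to its two ends, and let $v_j$ be the $j$th term of the denominator. Write $U^\pm=\sum_ju_j^\pm$ and $V=\sum_jv_j$. Then
$$T=\max(U^+,U^-)^2/V,\qquad U^++U^-=R.$$
Strata with $r_j=0$ contribute nothing, so we discard them. If none remain, $T=R=0$.

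We claim that $v_j\le u_j^+u_j^-/r_j$. Both sides are unchanged when the table is transposed or its rows or columns are swapped. We may therefore assume $r_j=x_j$. In that case $u_j^+u_j^-/r_j=x_jn_{1,j}n_{2,j}/n_j^2\ge v_j$, as claimed. By Cauchy–Schwarz,
$$V\le\sum_j\Big(u_j^+-\frac{(u_j^+)^2}{r_j}\Big)\le U^+-\frac{(U^+)^2}{R}=\frac{U^+U^-}{R}.$$
Hence $T\ge U^+U^-/V\ge R$.

For the other inequality, $n_{1,j}n_{2,j}/n_j^2\ge\gamma/2$ and $x_j(n_j-x_j)/n_j\ge r_j/2$. Thus $V\ge\gamma R/4$, and $T\le R^2/V\le4R/\gamma$. $\square$

**Proof of Lemma 1.** For $\mathcal A\subseteq\mathcal S$, define
$$f(\mathcal A)=\sum_j\min\big(r_j(\mathcal S),\,n_j-x_{\mathcal A,j}\big).$$
The non-carriers of $\mathcal A\cup\mathcal B$ are the union of the non-carriers of $\mathcal A$ and of $\mathcal B$. So $f$ is nondecreasing and subadditive. Also $f(\mathcal S)=R(\mathcal S)$.

Each of $x_{\mathcal A,j}$, $n_{1,j}$ and $n_{2,j}$ is at least $r_j(\mathcal S)$, which gives $R(\mathcal A)\ge f(\mathcal A)$. By Proposition 1, $\mathcal A$ is testable whenever $f(\mathcal A)\ge\tau$.

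Since $f(\mathcal A)+f(\mathcal S\setminus\mathcal A)\ge2\tau$, at least half of the subsets of $\mathcal S$ are testable. Admissibility gives $2^{|\mathcal S|-1}\le\alpha/\delta\le1/(2\delta)$, which is the first claim.

Now split $\mathcal S$ into at most $t$ parts of size at most $\ell$. By subadditivity, some part $\mathcal A$ has $f(\mathcal A)\ge\tau$. By monotonicity, every set between $\mathcal A$ and $\mathcal S$ is testable. Hence $\mathcal S\in\mathcal F_\ell(\delta)$. $\square$

**Proof of Theorem 1.** The $\chi_1^2$ density is log-convex. So is $Q$, being an integral of its translates. As $Q(0)=1$, it follows that $Q(\rho\tau)\ge Q(\tau)^\rho=\delta^\rho$.

Thus $\Psi(\mathcal S)\le\delta^\rho$ implies $T(\mathcal S)\ge\rho\tau$, and Proposition 1 gives $R(\mathcal S)\ge\gamma\rho\tau/4$. Take $t=\lfloor\gamma\rho/4\rfloor\ge\max(2,\gamma\rho/8)$. Then
$$\frac{\log_2(1/\delta)}{t}\le\frac{8L}{\gamma\rho\ln2}\le\ell,$$
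so Lemma 1 gives $\mathcal S\in\mathcal F_\ell(\delta)$. Generating the family examines at most $p^\ell+1$ seeds, and at most $p$ extensions of each of at most $\alpha/\delta$ members.

If $\delta=\alpha/2^i$ is admissible, Algorithm 1 stops at some $\hat\delta\ge\delta$. The last claim follows from $\mathcal F_\ell(\hat\delta)\supseteq\mathcal F_\ell(\delta)$. $\square$

**Proof of Theorem 2.** Call the set of carriers of a feature subset a *support*. The quantities $r_j$, $R$ and $T$ depend only on the support, and make sense for any set $X$ of samples. We say that $X$ *splits* a stratum if it contains some but not all of it. Let $J(X)$ be the set of strata that $X$ splits.

For $J\subseteq[k]$, the supports that split no stratum outside $J$ are closed under intersection and include the set of all samples. Let $\mathrm{cl}_J(X)$ be the smallest of them that contains $X$. To compute it in polynomial time, alternate two steps until nothing changes. First add all carriers of the features common to the current set. Then complete every stratum outside $J$ that the set meets.

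*The search.* Let $t=\lceil\tau\rceil\le2L+1$. A *trace* is a set $W$ of samples that contains no whole stratum and has $R(W)\le t$. Start from the testable supports of the form $\mathrm{cl}_{[k]}(W)$ or $\mathrm{cl}_{J(W)}(W)$, where $W$ is a trace. For each testable support $Y$ found and each sample $i$, form $\mathrm{cl}_{[k]}(Y\cup\{i\})$ and $\mathrm{cl}_{J(Y)}(Y\cup\{i\})$. Keep those that are testable and new.

*Every testable support $X$ is found.* Suppose first that $R(X)\ge t$. Choose $W\subseteq X$ with $t$ samples, at most $r_j(X)$ of them in stratum $j$. This is a trace. Every $Y$ with $W\subseteq Y\subseteq X$ has $r_j(Y)$ at least the number of samples of $W$ in stratum $j$. So $R(Y)\ge t$, and $Y$ is testable. The search therefore climbs from $\mathrm{cl}_{[k]}(W)$ to $X$ by adding samples of $X$.

Suppose instead that $R(X)<t$. Let $J=J(X)$, and let $W$ be the part of $X$ in the strata of $J$. This is a trace. If $W\subseteq Y\subseteq X$ and $Y$ splits no stratum outside $J$, then $J(Y)=J$ and $T(Y)=T(X)$. The search therefore climbs from $\mathrm{cl}_J(W)$ to $X$.

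*Runtime.* Put $D=2^{1/\gamma}$. Stratum $j$ has at most $D^r\binom{n_j}{r}$ proper subsets with $r_j=r$:

- For $r=0$ there is only the empty set.
- For $0<r<\min(n_{1,j},n_{2,j})$ there are at most $2\binom{n_j}{r}$.
- For $r=\min(n_{1,j},n_{2,j})$ there are at most $2^{n_j}\le D^r$.

By Vandermonde's identity, the number of traces is at most $\sum_{r\le t}D^r\binom nr\le e^Dn^t$. They can be generated stratum by stratum at polynomial cost each. There are at most $\alpha/\delta$ testable supports.

Finally, we list the feature subsets with support $X$. Start from all features common to $X$, and delete one feature at a time as long as the support stays $X$. This reaches each such subset at polynomial cost per subset. $\square$

## 2 Proofs of the lower bounds

**Proof of Lemma 2.** Let the *core* of $\mathcal S$ be the set of $v\in\mathcal S$ adjacent to all other members of $\mathcal S$. In a stratum of a core vertex, only the first sample carries $\mathcal S$. In any other stratum, all samples or none carry it. With $d=w\,|\mathrm{core}(\mathcal S)|$, we get
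$$T(\mathcal S)=\frac{d}{1-1/(2M)}\le2d.$$

If the core has fewer than $\kappa$ vertices, then $T(\mathcal S)<2w\kappa\le6\rho\kappa\le L\le\tau$. So a testable $\mathcal S$ has a core of at least $\kappa$ vertices. Each $u\in\mathcal S$ forms a clique together with the core, so $u$ lies in a $\kappa$-clique. By rigidity, $\mathcal S\subseteq K^*$.

The number of testable subsets is therefore at most $2^E\le2^{7L/6+1}$. Since $\tfrac76\ln2<1$, this is at most $\alpha e^L$ for large $L$. Thus $\delta$ is admissible.

The core of $K^*$ is $K^*$. By rigidity, no other vertex is adjacent to all of $K^*$. The carriers of $K^*$ are therefore as stated, and there are $wE'\ge2\rho L$ of them. $\square$

**Proof of Lemma 3.** Let $y_j=1$ if the first sample of stratum $j$ is a case, and $y_j=-1$ otherwise. Given $y$, the remaining labels are uniform subject to the margins, under both $P_0$ and $P_1$. Let $\phi(y)\in[0,1]$ be the rejection probability given $y$. For any $y$, one run of the test produces a Bernoulli variable with mean $\phi(y)$.

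Expand $\phi(y)=\sum_{A\subseteq[k]}\hat\phi(A)\prod_{j\in A}y_j$. Let $W$ be the set of strata containing a carrier. Under $P_0$, $y$ is uniform. Under $P_1$, the coordinates in $W$ equal 1 and the others are uniform. The advantage is therefore
$$\sum_{\emptyset\ne A\subseteq W}\hat\phi(A)\ge\eta.$$
So some nonempty $A\subseteq W$ has $\hat\phi(A)\ge\eta2^{-h}$. Define
$$I_j=\sum_{A\ni j}2^{1-|A|}\hat\phi(A)^2.$$
Then $I_j\ge\xi$ for some $j\in W$. Also $\sum_jI_j\le1$, by Parseval's identity and $|A|2^{1-|A|}\le1$.

Let $\partial_j\phi(y)$ be half the difference between the values of $\phi$ with $y_j$ set to $1$ and to $-1$. Draw $y$ uniformly, and obtain $y'$ by flipping each coordinate independently with probability $1/4$. Expanding both factors gives $I_j=\mathbb E[\partial_j\phi(y)\,\partial_j\phi(y')]$. Four independent runs of the test thus yield an unbiased estimate of $I_j$ with values in $[-1,1]$.

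By Hoeffding's inequality, the stated number of runs estimates every $I_j$ within $\xi/4$ with probability at least $1-\pi$. List the strata whose estimate is at least $\xi/2$, keeping at most $4/\xi$ of them. When the estimates are accurate, each such stratum has $I_j\ge\xi/4$. So none is dropped, and the list meets $W$. $\square$

**Proof of Proposition 2.** Build the dataset of the graph. Apply Lemma 3 with $h=wE=O(\rho L)$ and $\pi=1/(2\kappa)$. For each listed stratum, delete its vertex from the graph and recurse, to depth $\kappa$. At each leaf, output the $\kappa$ deleted vertices if they form a clique. Every run of the test is cut off at its time bound.

Deleting $i<\kappa$ vertices of $K^*$ leaves a $(\kappa,E-i)$-rigid graph, with $E-i\ge L$. By Lemmas 2 and 3, the next list contains another vertex of $K^*$ with probability at least $1-\pi$. So with probability at least $1/2$, some branch deletes only vertices of $K^*$.

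The recursion has $2^{O(h\kappa)}=2^{O(L^2)}$ nodes, and each makes at most $2^{O(h)}N^2$ runs. Every dataset has $p\le N$ and $n\le2MwN$. $\square$

**Proof of Theorem 3.** Let $\beta=\min(\sigma/200,1/12)$ and $c=\beta L/\rho\ge1$. Suppose a test with runtime $O((np)^c)$ has advantage at least $\eta$ on all $(\delta,\rho)$-instances. The parameters in (1) are constants, and $\kappa\ge\max(2,L/(12\rho))$.

Let $\Gamma$ be the input graph on $\nu$ vertices. Put
$$s=\lceil\nu^\zeta\rceil,\qquad t=\lceil4\log_2\nu/\kappa\rceil,\qquad N=\lceil(\nu/s)^t\rceil.$$
Draw $N$ independent uniform $t$-tuples of vertices. Form a graph $G$ on these draws, joining two of them if their $2t$ entries are distinct and form a clique of $\Gamma$. Run the algorithm of Proposition 2 on $G$, and answer "planted" if it finds a $\kappa$-clique.

*No planted clique.* A $\kappa$-clique of $G$ gives a clique of $\Gamma$ with $\kappa t\ge4\log_2\nu$ vertices. With probability $1-o(1)$, $\Gamma$ has no such clique.

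*A planted clique $P$.* The number of draws lying entirely in $P$ is binomial with mean tending to 1. It equals $E$ with probability tending to $1/(e\,E!)$. Given this, their $Et$ entries are distinct with probability $1-O(t^2/s)$, and they then form an $E$-clique of $G$. These probabilities do not depend on $\Gamma$.

Call a $\kappa$-clique of $G$ *stray* if $j\ge1$ of its $\kappa t$ entries lie outside $P$. Such a clique needs at least $j(\kappa t-1)/2$ non-planted edges. The expected number of stray cliques is therefore at most
$$\sum_{j\ge1}N^\kappa\binom{\kappa t}{j}\Big(\frac s\nu\Big)^{\kappa t-j}2^{-j(\kappa t-1)/2}\;\le\;2^\kappa\sum_{j\ge1}\Big(\frac{\sqrt2\,\kappa t}{\nu}\Big)^j=o(1).$$
Here we used $N\le2(\nu/s)^t$ and $2^{-\kappa t/2}\le\nu^{-2}$.

By Markov's inequality, with probability $1-o(1)$ the graph $\Gamma$ is such that a stray clique has conditional probability $o(1)$. For such $\Gamma$, the graph $G$ is $(\kappa,E)$-rigid with probability bounded away from zero. A constant number of independent repetitions then finds a clique with probability at least $0.9$. Repetition does not increase the error bound in the unplanted case.

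*Runtime.* The total is $O(N^{2+2c})=O(N^{4c})$. Since $N\le\nu^t$ and $c/\kappa\le12\beta$, this is
$$O\big(\nu^{192\beta\log_2\nu+4c}\big)=O\big(\nu^{\sigma\log_2\nu}\big),$$
contradicting Hypothesis 1. $\square$

**Proof of Lemma 4.** Let $\mathbb F$ be a prime field with $E\le|\mathbb F|\le2E$. Put $m=\lfloor\kappa/4\rfloor$, $I=\{1,\dots,m\}\subseteq\mathbb F$, $b=\lceil\nu/m^2\rceil$ and $B=5b$.

*Step 1: arranging the equations.* Write each clause as a polynomial equation of degree at most 3, and add $x(x-1)=0$ for each variable $x$. Pad to $m^2b$ variables with dummies subject to $x=0$. Solutions over $\mathbb F$ correspond bijectively to satisfying assignments. Each variable occurs in at most four equations.

Arrange the variables in an $m\times m$ array $a$ of blocks $a_{ij}\in\mathbb F^b$, and let $a_i\in\mathbb F^{mb}$ be row $i$. The *type* of an equation is the list of the rows of its variables. There are at most $(m+1)^3$ types. Distribute the equations of each type as evenly as possible among $m$ groups. The variables of row $i$ occur at most $4mb$ times in total. In any one group they therefore occur at most $4b+3(m+1)^3\le B$ times, where we used $\nu\ge\kappa^5$.

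For $i,j\in I$, define two maps, with outputs padded by zeros.

- The linear map $A_{ij}:\mathbb F^{mb}\to\mathbb F^B$ lists the variables of row $i$ that occur in group $j$.
- The map $C_{ij}:\mathbb F^{mB}\to\mathbb F^B$ has degree at most 3. From $(A_{1j}a_1,\dots,A_{mj}a_m)$ it computes the left-hand sides of the equations in group $j$ whose first variable is in row $i$.

*Step 2: three polynomials.* Let $\lambda_i$, $i\in I$, be the Lagrange basis polynomials on $I$. Write $F(x,I)$ for the list $(F(x,j))_{j\in I}$, and similarly for other arguments. Any array $a$ defines vector-valued polynomials
$$\begin{aligned}
F(x,y)&=\textstyle\sum_{i,j}\lambda_i(x)\lambda_j(y)\,a_{ij},\\
G(x,y)&=\textstyle\sum_{i,j}\lambda_i(x)\lambda_j(y)\,A_{ij}F(x,I),\\
H(x,y)&=\textstyle\sum_{i,j}\lambda_i(x)\lambda_j(y)\,C_{ij}(G(I,y)).
\end{aligned}$$
Their degrees in $(x,y)$ are at most $(m-1,m-1)$, $(2m-2,m-1)$ and $(m-1,4m-4)$.

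For $i,j\in I$ we have $G(i,j)=A_{ij}a_i$. The vectors $H(i,j)$ therefore list all left-hand sides. As $H$ has degree less than $m$ in $x$,
$$a\text{ is a solution}\iff H(\cdot,j)\equiv0\ \text{ for all }j\in I.\tag{2}$$

*Step 3: the graph.* A vertex consists of a point $z\in\{1,\dots,E\}\subseteq\mathbb F$ and six univariate polynomials. Two of them, $F^r$ and $F^c$, have values in $\mathbb F^b$ and degree less than $m$. The other four, $G^r,G^c,H^r,H^c$, have values in $\mathbb F^B$ and degree at most $4m-4$. They must satisfy
$$\begin{aligned}
G^r(y)&=\textstyle\sum_{i,j}\lambda_i(z)\lambda_j(y)\,A_{ij}F^r(I), &&\text{(a)}\\
H^c(x)&=\textstyle\sum_{i,j}\lambda_i(x)\lambda_j(z)\,C_{ij}(G^c(I)), &&\text{(b)}\\
H^r(j)&=0\quad\text{for all }j\in I. &&\text{(c)}
\end{aligned}$$
Vertices $v,v'$ with points $z,z'$ are adjacent if $z\ne z'$ and, for each $P\in\{F,G,H\}$,
$$P^r_v(z')=P^c_{v'}(z)\quad\text{and}\quad P^r_{v'}(z)=P^c_v(z').$$
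A vertex is described by $O(mB)=O(\nu/\kappa)$ field elements, which gives the stated runtime.

The *honest* vertex of a solution $a$ at $z$ has $P^r=P(z,\cdot)$ and $P^c=P(\cdot,z)$ for each $P$. It satisfies (a) and (b) by definition, and (c) by (2). The $E$ honest vertices of $a$ form a clique.

*Step 4: every $\kappa$-clique is honest.* Take a $\kappa$-clique, and index its vertices by their set of points $Z$. Recall that $|Z|\ge4m$.

Choose $Z_0\subseteq Z$ of size $m$. By interpolation, there is $F$ of degree less than $m$ in each variable with $F(z,\cdot)=F_z^r$ for all $z\in Z_0$. For $z\in Z\setminus Z_0$, adjacency shows that $F_z^c$ agrees with $F(\cdot,z)$ on $Z_0$, so the two are equal. Next, for every $z\in Z$, the polynomial $F_z^r$ agrees with $F(z,\cdot)$ on $Z\setminus(Z_0\cup\{z\})$. This set has at least $m$ points, so $F_z^r=F(z,\cdot)$. Adjacency now gives $F_z^c=F(\cdot,z)$ for all $z\in Z$.

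Let $a_{ij}=F(i,j)$. Then $F$ is the polynomial that Step 2 assigns to $a$. Let $G$ and $H$ be the other two. For all $z\in Z$ we obtain in turn:

1. $G_z^r=G(z,\cdot)$, by (a).
2. $G_z^c=G(\cdot,z)$, because by adjacency they agree on the $\kappa-1>4m-4$ points of $Z\setminus\{z\}$.
3. $H_z^c=H(\cdot,z)$, by (b).
4. $H_z^r=H(z,\cdot)$, because they agree on $Z\setminus\{z\}$.

By (c), each $H(\cdot,j)$ with $j\in I$ vanishes on $Z$, and hence identically. By (2), $a$ is a solution, and the clique consists of its honest vertices.

If there is no solution, there is thus no $\kappa$-clique. If there is exactly one, every $\kappa$-clique lies among its $E$ honest vertices. $\square$

**Proof of Theorem 4.** Suppose such a test exists, and take a 3-CNF with $s$ clauses.

We use the isolation lemma of Valiant and Vazirani [21]. Impose the condition $g(x)=0$, where $g$ is a random pairwise independent hash function with a random number of output bits. A satisfiable formula then has exactly one solution with probability $\Omega(1/s)$, and an unsatisfiable one stays unsatisfiable.

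Take $g$ to be an affine Toeplitz map over $\mathbb F_2$. Evaluating it is a polynomial multiplication, so it has circuits of size $s\,\mathrm{polylog}\,s$ [22]. Encode the gates by clauses. Then replace each repeated variable by one copy per occurrence, and join the copies by a cycle of implications. Both steps preserve the number of solutions. The result has the form required by Lemma 4, with $s\le\nu\le s\,\mathrm{polylog}\,s$ variables.

Set $L=\lfloor\nu^{1/5}\rfloor$ and $\rho=L^\theta$, and define $\kappa$ and $E$ by (1). For large $\nu$ we have $\rho\le L/12$, $4\le\kappa\le\nu^{1/5}$ and $\kappa=\Theta(L^{1-\theta})$. Lemma 4 gives a graph whose number of vertices $N$ satisfies
$$\log N=O\big(\nu L^{\theta-1}\log L\big).$$
Run the algorithm of Proposition 2 on this graph, and accept if it finds a $\kappa$-clique. Unsatisfiable formulas are never accepted. After $O(s)$ independent repetitions, satisfiable ones are accepted with probability at least $2/3$.

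The logarithm of the total runtime is
$$O\big(L^2+L^{1-\theta-\varepsilon}(\log N+L)\big)=O\big(\nu^{2/5}+\nu^{1-\varepsilon/5}\log\nu\big)=o\big(s^{1-\varepsilon/6}\big).$$
This contradicts Hypothesis 2. For the last statement of the theorem, take $\theta$ close to 1 and apply the first statement with $(1-\theta)/2$ in place of $\varepsilon$. The exponent $L^{(1-\theta)/2}$ exceeds any constant for large $L$. $\square$
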